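# The Price of Adaptivity in Cumulative Regret on Noisy Lipschitz Transformed Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative regret of $n$ noisy evaluations of $g(\|x-x^*\|)$ when both the optimum $x^*$ and the nondecreasing transformation $g$ are unknown. The dimension $D$ is fixed, and requests may leave the box containing $x^*$. The function $g$ is 1-Lipschitz, stays away from 0 and 1, and has total rise bounded below. Consider the transformations on which an algorithm that knows $g$ can guarantee regret $V$, where $\log^2 n\lesssim V\le n$. We prove that the minimax regret on this class is, up to logarithmic factors,

$$\min\Big\{V^{4/3},\ \max\big\{(nV^{2D})^{\frac{2}{3D+4}},\,V^{\frac{4D+2}{3D+2}}\big\},\ n^{\frac{2D+2}{3D+4}}\Big\}.$$

In particular, the threshold for regret $\tilde O(\sqrt n)$ is $V=n^{3/8}$ in every dimension. No algorithm attains these rates for all $V$ at once, and we determine the optimal trade-off, again up to logarithmic factors.

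## 1 Introduction

A noisy optimizer is adaptive if it performs about as well as one that is told the shape of the fitness function. Rolet and Teytaud [12] analyzed a single algorithm, based on races, on several variants of the sphere. It reaches precision $\tilde O(1/\sqrt n)$ on the scaled and translated sphere $\lambda\|x-x^*\|+c$, where the noise does not vanish at the optimum. Its requests stay in a shrinking box around $x^*$, so its cumulative regret there is $\tilde O(\sqrt n)$. On the transformed sphere $g(\|x-x^*\|)$ they prove only consistency. We determine how far this can be improved for Lipschitz $g$, by comparing the regret of an adaptive algorithm with the optimal regret for the same $g$ when it is known.

Earlier regret bounds do not answer this question. Regret $\tilde O(\sqrt n)$ is possible for convex functions [1], and for unimodal functions of one variable under a growth condition [15,3]. For general Lipschitz functions the exponent is $(D+1)/(D+2)$ [8,2]. None of these results uses radial symmetry, which allows the optimum to be located from a distance. Polynomial costs of adaptation are known for an unknown smoothness [11,5], where the benchmark is the minimax rate of a smoothness class. The closest work with a benchmark for each shape concerns the center of a symmetric density, estimated from independent samples. There, adaptation is free for log-concave densities [14], and Compton and Valiant [4] showed that it has a polynomial cost for unimodal ones.

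Under the assumptions of Section 2, we prove a lower bound (Theorem 1) and a matching upper bound (Theorem 2), which give the formula of the abstract (Theorem 3). The worst-case exponent is $(2D+2)/(3D+4)$, strictly between the convex and Lipschitz exponents. An adaptive algorithm suffers this worst case even on transformations for which regret $\sqrt n$ is possible when $g$ is known.

Several ingredients come from earlier work. Steps at unknown positions are used in [4], and narrow wells are the usual hard instances for Lipschitz bandits [8]. Shamir [13] bounds information by regret on quadratic functions. The conflict between low regret on one instance and exploration for others appears in [9,11,5], and noisy bisection is treated in [7,16]. Our main new tool is Lemma 3, which lists the only ways in which knowing $g$ can lead to small regret.

Section 2 describes the model, and Section 3 contains the lower bounds. Section 4 turns races into a procedure for locating the optimum from a level set. Section 5 gives the algorithm and the upper bounds, and Section 6 summarizes the rates.

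## 2 Framework

Fix $D\ge1$ and $\kappa\in(0,1/4]$. The optimum $x^*$ lies in $X=[0,D^{-1/2}]^D$, which has diameter 1. Let $\mathcal G$ be the set of nondecreasing 1-Lipschitz functions $g:[0,1]\to[\kappa,1-\kappa]$ with $g(1)-g(0)\ge\kappa$. They are extended by $g(u)=g(1)$ for $u>1$. We write

$$f(x)=g(\|x-x^*\|),\qquad \Delta(u)=g(u)-g(0).$$

An algorithm, possibly randomized, knows $D$, $\kappa$ and the horizon $n\ge3$. It sequentially requests $x_1,\dots,x_n\in\mathbb R^D$. As in [12], a request at $x$ returns a fresh random variable in $[0,1]$ with mean $f(x)$. Unlike [12], we allow plateaus in $g$ and requests outside $X$. The latter makes both sides of each level set accessible; our algorithms stay within distance 2 of $X$.

The *regret* of an algorithm $A$ on $g$, and the *informed regret* of $g$, are

$$\mathrm{Reg}_n(A,g)=\sup\ \mathbb E\sum_{k=1}^n\big(f(x_k)-f(x^*)\big),\qquad V_n(g)=\inf_A\mathrm{Reg}_n(A,g).$$

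The supremum is over $x^*\in X$ and over the noise laws. Put $\mathcal G_n(V)=\{g\in\mathcal G: V_n(g)\le V\}$, so that $\mathcal G_n(n)=\mathcal G$.

The bounds involve a parameter $B$, which represents the regret that an algorithm is willing to spend on exploration. For $B,V\in[1,n]$, define

$$Q=\min\Big\{\frac{V^2}{B^{3/2}},\frac{V}{B^{1/2}}\Big\}^D,\qquad L=\big(n^{D+1}B^{-D/2}\big)^{\frac1{D+2}},$$

$$\Psi_n(B,V)=\begin{cases}0&\text{if }Q<1,\\ \min\big\{L,\ \max\{\sqrt{nQ},\,QV\}\big\}&\text{if }Q\ge1.\end{cases}$$

Note that $L\ge\sqrt n$, that $Q\ge1$ if and only if $B\le V^{4/3}$, and that

$$h_0:=\max\{B/V^2,\,1/V\}=B^{-1/2}Q^{-1/D}.\tag{1}$$

All constants are positive and depend only on $D$ and $\kappa$. The unnumbered constants $c,C$ may change from line to line. We write $[[a,b]]=[a,b]\cap\mathbb Z$, and $e_i$ for the coordinate vectors. An $\epsilon$-net of a set is a subset within distance $\epsilon$ of every point of the set, taken of minimal size.

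## 3 Lower Bounds

The lower bounds use Bernoulli noise. Let $P,P'$ be the laws of a run of one algorithm under two mean functions $f,f'$ with values in $[\kappa,1-\kappa]$. The relative entropy between Bernoulli laws with means $p,p'$ in this range is at most $2(p-p')^2/\kappa$. The chain rule and Pinsker's inequality [10, Chs. 14–15] therefore give

$$\mathrm{TV}(P,P')^2\le\kappa^{-1}\,\mathbb E_P\sum_k\big(f(x_k)-f'(x_k)\big)^2.\tag{2}$$

This also holds for a run cut off at a stopping time, with the sum taken over the answered requests.

**The hard transformations.** We start from

$$g_0(u)=\tfrac12+(u-\tfrac12)_+^2,\qquad 0\le u\le1.$$

The center of $X$ is always optimal for $g_0$, so $V_n(g_0)=0$. Take an integer $M\ge1$ and reals $0<\gamma\le r\le h$ with $Mh\le1/8$. Put $a_j=\frac12+\sqrt{jh}$. For $j\in[[M,2M-1]]$, define

$$g_j(u)=\begin{cases}\frac12-\min\{\gamma,\,2r-u\}&\text{if }u\le2r,\\ g_0(a_j)+\min\{h,\,u-a_j\}&\text{if }a_j\le u<a_{j+1},\\ g_0(u)&\text{otherwise.}\end{cases}$$

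Since $g_0$ is 1-Lipschitz, $a_{j+1}-a_j\ge h$, and so $g_j\in\mathcal G$. We call the first modification the *well* and the second the *step*.

The exponent $4/3$ has a simple informal explanation. An algorithm that knows $j$ can use the step to reach precision $h$ for regret $M/h$. Searching for the step costs $M^2/h$, and reaching the same precision without it costs $h^{-2}$. For $M=h^{-1/2}$, both alternatives cost $(M/h)^{4/3}$.

**Lemma 1.** *There is a constant $c_0$ with the following property. Suppose that $B\ge1$, $\mathrm{Reg}_n(A,g_0)\le B$, and*

$$Bh\le c_0M^2,\qquad r\sqrt B\le c_0,\qquad n\gamma^2(r\sqrt B)^D\le c_0.\tag{3}$$

*Then $\mathrm{Reg}_n(A,g_j)\ge n\gamma/4$ for some $j\in[[M,2M-1]]$.*

**Proof.** Let $P_t$ be the law of the run for $g_0$ and optimum $t$, and let $F_t(x)=g_0(\|x-t\|)-\frac12$. The function $\sqrt{g_0-1/2}$ is 1-Lipschitz, so

$$(F_t-F_{t'})_+^2\le4\|t-t'\|^2F_t.$$

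Use Eq. 2 to compare each of $P_t$ and $P_0$ with the law under the mean $\frac12+\min\{F_t,F_0\}$. The regret is at most $B$ under both $P_t$ and $P_0$, so $\mathrm{TV}(P_t,P_0)\le4\|t\|\sqrt{B/\kappa}$. This is at most $1/8$ on $[0,\epsilon]^D\subset X$, where $\epsilon=\frac1{32}\sqrt{\kappa/(DB)}$.

Draw $t$ uniformly from this cube. Let $N_t$ count the requests within distance $2r$ of $t$, and put $N=8n(4r/\epsilon)^D$. Under $P_0$ the run is independent of $t$, so Markov's inequality gives $\mathbb E_tP_0(N_t>N)\le1/8$. Hence $\mathbb E_tP_t(N_t>N)\le1/4$.

Now draw $j$ uniformly, and let $P_{j,t}$ be the law for $g_j$ and optimum $t$. Cut off the run when a request makes the count exceed $N$, before that request is answered. The stopped run determines whether $N_t>N$.

Apply Eq. 2 to the stopped runs under $P_t$ and $P_{j,t}$. The well contributes at most $N\gamma^2$ to the sum. Under $P_t$, a request at a distance in $[a_M,a_{2M})$ from $t$ has regret at least $Mh$, so the expected number of such requests is at most $B/(Mh)$. Each of them contributes at most $h^2$, and does so for only one $j$. The squared total variation, averaged over $j$, is thus at most

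$$\kappa^{-1}\big(N\gamma^2+Bh/M^2\big).$$

For small $c_0$, Eq. 3 makes this at most $1/16$ and also gives $N\le n/2$. Hence $P_{j,t}(N_t\le n/2)\ge1/2$ for some $j$ and $t$. Every request not counted by $N_t$ has regret at least $\gamma$, which proves the claim. □

**Lemma 2.** *For every $j\in[[M,2M-1]]$,*

$$V_n(g_j)\le C\log n\,\log(2/\gamma)\Big(\frac Mh+\mathbf 1_{\{r<h\}}\frac{(h/r)^D}{\gamma}\Big).$$

The proof uses races and is given at the end of Section 4.

**Theorem 1 (Lower bound on the trade-off).** *Let $B,V\in[1,n]$. If $\mathrm{Reg}_n(A,g_0)\le B$, then there is $g\in\mathcal G$ such that*

$$V_n(g)\le CV\log^2n\qquad\text{and}\qquad \mathrm{Reg}_n(A,g)\ge c\,\Psi_n(B,V).$$

**Proof.** If $Q<1$, take $g=g_0$. Otherwise put $R=\Psi_n(B,V)\in[\sqrt n,L]$ and

$$\bar r=B^{-1/2}(n/R^2)^{1/D},\qquad \bar h=\max\{h_0,\bar r\}.$$

The inequality $R\le L$ is equivalent to $R/n\le\bar r$. Together with Eq. 1, this gives $R/n\le\bar r\le\bar h\le B^{-1/2}$. Let $\theta=\min\{c_0,1/16\}$ and choose

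$$\gamma=\theta R/n,\qquad r=\theta\bar r,\qquad h=\theta\bar h,\qquad M=\big\lceil (B\bar h)^{1/2}\big\rceil.$$

Then $\gamma\le r\le h$ and $Mh\le\theta(\bar h+\sqrt B\,\bar h^{3/2})\le1/8$. Also $Bh\le\theta M^2$, $r\sqrt B\le\theta$ and $n\gamma^2(r\sqrt B)^D=\theta^{D+2}$. By Lemma 1, the regret on some $g_j$ is at least $\theta R/4$.

To bound $V_n(g_j)$, observe that $\bar h\ge h_0$ gives

$$M/h\le\theta^{-1}\big(1/\bar h+(B/\bar h)^{1/2}\big)\le2V/\theta.$$

If $r<h$, then $\bar r<h_0$, that is, $R>\sqrt{nQ}$. The definition of $R$ then forces $R\le QV$, so

$$\frac{(h/r)^D}{\gamma}=\frac{R^2}{nQ}\cdot\frac{n}{\theta R}\le\frac V\theta.$$

Since $\gamma\ge\theta/\sqrt n$, Lemma 2 completes the proof. □

The next lemma is a lower bound for informed algorithms, valid for every $g\in\mathcal G$. If the informed regret is small, then at each scale $s$ one of three things happens: precision $s$ is already sufficient, a search inside radius $s$ is cheap, or a steep level lies outside radius $s$.

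**Lemma 3.** *There is a constant $C_1$ such that, for $V\ge1$, $g\in\mathcal G_n(V)$ and $0<s\le1/(8\sqrt D)$, at least one of the following holds:*

- *(a) $n\Delta(s)\le C_1V$;*
- *(b) $\Delta(s)\le C_1V(\log n)\,(\rho/s)^D\big(\Delta(s)-\Delta(\rho)\big)^2$ for some $\rho\in(0,s]$;*
- *(c) $\Delta(b)\le C_1V\big(g(b)-g(a)\big)^2$ for some $a,b$ with $s\le a\le b\le a+8\sqrt D\,s$.*

**Proof.** Suppose that all three fail, with $C_1\ge17$. Take an algorithm with regret at most $2V$ on $g$. Put $m=\lceil16V/\Delta(s)\rceil$, so that $m\le17V/\Delta(s)\le n$. Write $f_t(x)=g(\|x-t\|)$, and let $P_t$ be the law of the first $m$ steps under $f_t$.

By Markov's inequality, with $P_t$-probability at least $3/4$, more than half of these requests are at distance less than $s$ from $t$. Hence $\mathrm{TV}(P_t,P_{t'})\ge1/2$ whenever $\|t-t'\|\ge2s$.

Draw $t,t'$ independently and uniformly from $[0,8s]^D\subset X$. They are at least $2s$ apart with probability at least $1/2$, so $\mathbb E\,\mathrm{TV}(P_t,P_{t'})\ge1/4$. Let $P_{t,t'}$ be the law under the mean $\min\{f_t,f_{t'}\}$. Symmetry and the triangle inequality give $\mathbb E\,\mathrm{TV}(P_t,P_{t,t'})\ge1/8$. By Eq. 2 and Jensen's inequality,

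$$\mathbb E\sum_{k\le m}\big(f_t(x_k)-f_{t'}(x_k)\big)_+^2\ge\kappa/64.\tag{4}$$

Here the run has law $P_t$ and is independent of $t'$.

Fix a request $x$, and put $b=\|x-t\|$, $b'=\|x-t'\|$ and $a=\max\{b',s\}$. Then

$$\big(g(b)-g(b')\big)_+^2\le2\big(g(b)-g(a)\big)_+^2+2\big(g(s)-g(b')\big)_+^2.$$

We have $b-a\le\|t-t'\|\le8\sqrt Ds$. Since (c) fails, the first square on the right is at most $\Delta(b)/(C_1V)$. Note that $\Delta(b)$ is the regret of the request.

We average the second square over $t'$. For $\rho=2^{-i}s$ with $i\in[[1,\lceil\log_2n\rceil]]$, the event $b'\in(\rho,2\rho]$ has probability at most $(\rho/s)^D$. Since (b) fails, it contributes at most $\Delta(s)/(C_1V\log n)$. Smaller values of $b'$ contribute at most $1/n$, which is at most $\Delta(s)/(C_1V)$ since (a) fails. The average is therefore at most $4\Delta(s)/(C_1V)$.

The left side of Eq. 4 is thus at most $2(2+4\cdot17)/C_1$. This is a contradiction for large $C_1$. □

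## 4 Races Against a Level; Their Application to Localization

Put $w_k=\sqrt{2(\log n)/k}$. Our algorithms evaluate points in batches, each consisting of fresh evaluations of a single point. Let $\mathcal E$ be the event that, in every batch and for every $k$, the mean of the first $k$ answers is within $w_k$ of the fitness. Hoeffding's inequality [6] and a union bound give $P(\mathcal E)\ge1-2/n^2$. The complement contributes at most 1 to the expected regret, so we argue on $\mathcal E$ from now on. To *estimate $f(x)$ within $h$* means to average $\lceil2h^{-2}\log n\rceil$ evaluations.

A *race* of $x$ against a level $\mu$, with tolerance $h\le1$, evaluates $x$ repeatedly. It answers "above" or "below" as soon as the empirical mean differs from $\mu$ by more than $w_k$. If this has not happened when $w_k\le h/2$, it answers "close". The first two answers are correct, and the third implies $|f(x)-\mu|\le h$.

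A race takes at most $1+8(\log n)/\max\{h,|f(x)-\mu|\}^2$ evaluations. Since $f(x)-g(0)\le|f(x)-\mu|+|\mu-g(0)|$, its regret is at most

$$C(\log n)\,\big(h+|\mu-g(0)|\big)/h^2.\tag{5}$$

This bound does not depend on how bad $x$ is.

A *bisection* from $z$ to $z'$ at level $\mu$ first races both endpoints. It fails unless $z$ is "below" and $z'$ is "above". It then races midpoints, always keeping one endpoint of each kind. It returns the first "close" point, or an endpoint once the segment has length at most $h$. As $f$ is 1-Lipschitz, any returned point has fitness within $h$ of $\mu$.

Algorithm 1 uses bisections to cut a box $K\ni x^*$, initially $X$. As in [12], each cut is the bisecting hyperplane between a better and a worse point.

> **Algorithm 1.** $\mathit{Probe}(z,\lambda,h)$, for $z\in X$ and $h\le1$. The interval $[\lambda,\lambda+7h]$ is called its *window*.
>
> **for** $i\in[[1,D]]$ **do**
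> - Bisect from $z$ to $z\pm2e_i$ at level $\lambda+2h$ with tolerance $h$, obtaining $u^\pm$.
> - Do the same at level $\lambda+5h$, obtaining $v^\pm$.
> - If all four bisections succeed, intersect $K$ with $\{x:\|x-u\|\le\|x-v\|\}$ for $(u,v)=(u^-,v^+)$ and for $(u,v)=(u^+,v^-)$.

**Lemma 4.** *On $\mathcal E$, a probe leaves $K$ a box containing $x^*$, and its regret is at most*

$$C\log n\,\log(2/h)\,\big(h+|\lambda-g(0)|\big)/h^2.\tag{6}$$

*Suppose that $\|z-x^*\|\le a\le b$, and that $J$ probes from $z$ have windows in $[g(a),g(b)]$ with disjoint interiors. After these probes,*

$$\operatorname{diam}K\le\sqrt D\,b/J.\tag{7}$$

*If moreover $a\ge2\|z-x^*\|$, then*

$$\operatorname{diam}K\le2\sqrt D\,(b-a)/J.\tag{8}$$

**Proof.** We have $f(u^\pm)\le\lambda+3h<\lambda+4h\le f(v^\pm)$, so the cuts keep $x^*$. They are orthogonal to the axes, so $K$ remains a box. A probe makes $O(\log(2/h))$ races, and Eq. 5 gives Eq. 6.

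Fix $i$. Parametrize the line $z+\mathbb Re_i$ by a coordinate $t$ whose origin is the projection of $x^*$. The fitness on the line is $\psi(|t|)$, where $\psi(t)=g(\sqrt{t^2+p^2})$ and $p\le\|z-x^*\|$. The function $\psi$ goes from $g(a)$ to $g(b)$ on an interval of length

$$W=\sqrt{b^2-p^2}-\sqrt{a^2-p^2}.$$

Clearly $W\le b$. If $p\le a/2$, differentiating $u\mapsto\sqrt{u^2-p^2}$ gives $W\le2(b-a)$.

Since $\psi$ is continuous and nondecreasing, it crosses one of the $J$ windows on an interval $[\alpha,\alpha+w]$ with $w\le W/J$. For that probe, $f(z)\le\lambda$ and $f(z\pm2e_i)=g(1)\ge\lambda+7h$, so all four bisections succeed. The returned points have fitness strictly inside the window, hence larger than $f(z)$. Therefore $u^+,v^+$ have coordinates in $[\alpha,\alpha+w]$, and $u^-,v^-$ have coordinates in $[-\alpha-w,-\alpha]$. The two cuts confine $K$ to $|t|\le w/2$. Every side of $K$ thus has length at most $W/J$. □

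**Proof of Lemma 2.** The algorithm knows $g_j$, which has slope 1 on $[a_j,a_j+h]$. It probes from every point of a $1/4$-net of $X$, using the window of length $h/(2\sqrt D)$ that starts at $g_j(a_j)$. One net point $z$ satisfies $2\|z-x^*\|\le a_j$, so Eq. 8 gives $\operatorname{diam}K\le h$. By Eq. 6, the regret is at most $C\log n\log(2/h)\,M/h$.

If $r<h$, the algorithm then probes from every point of an $r/2$-net of $K$. It uses the window of length $\gamma/(2\sqrt D)$ that starts at $g_j(2r-\gamma)=g_j(0)$. Since $2r-\gamma\ge r$, Eq. 8 gives $\operatorname{diam}K\le\gamma$. There are at most $C(h/r)^D$ such probes, each of regret at most $C\log n\log(2/\gamma)/\gamma$.

In both cases $\operatorname{diam}K\le r$ at the end. As $g_j$ is constant on $[0,r]$, the remaining requests can be made in $K$ with no regret. □

## 5 Upper Bounds for Unknown Transformations

Algorithm 2 first spends regret $\tilde O(B)$ to reach precision of order $B^{-1/2}$. It then works in *stages*, each of which halves the bound on the diameter of $K$. A stage alternates two searches with a doubling time allowance $T$. The near search looks in the box for a point better than a reference point $y$ just outside it. The far search looks for a steep level among those cheap enough to be sampled $T$ times.

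Let $\mathit{Scan}(z,\lambda,h,N)$ denote the sequence of calls $\mathit{Probe}(z,\lambda+7kh,h)$ for $k\in[[0,N-1]]$. Put $J=64D$ and $c_2=\frac14(7(J+2))^{-3}$. With $C_1$ from Lemma 3, fix $c_1>0$ such that

$$8\sqrt D\,c_1C_1<1,\qquad 64\sqrt D\,c_1C_1^2\le c_2.\tag{9}$$

> **Algorithm 2.** Optimization with exploration budget $B\in[1,n]$. The run is interrupted after $n$ requests. If $K$ becomes empty, the remaining requests are arbitrary.
>
> **Initialization.** Set $K=X$, $d=c_1B^{-1/2}/2$ and $h=\kappa d/(112\sqrt D)$. Repeat $\lceil16\kappa^{-1}\log n\rceil$ times: draw $k$ uniformly from $[[0,1/(7h)]]$, and run $\mathit{Probe}(z,7kh,h)$ for every $z$ in a $\kappa/4$-net of $X$.
>
> **while** $d>1/n$ **do** (one stage)
> 1. Let $K_0=K$, let $z$ be its center, and let $y=z+\frac32de_1$.
> 2. Perform the following *round* for $T=B,2B,4B,\dots$, until a round ends with $\operatorname{diam}K\le d/2$.
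>    - *Near search.* For each integer $i\ge0$ with $2^{iD}\le T$, set $h=\sqrt{2^{iD}/T}$ and divide each side of $K_0$ into $2^i$ equal parts. Estimate $f$ within $h$ at $y$ and at the centers of the $2^{iD}$ cells. If some center $z'$ has $\hat f(y)-\hat f(z')\ge(7J+2)h$, run $\mathit{Scan}(z',\hat f(z')+h,h,J)$ for one such center.
>    - *Far search.* Set $h=(B/T^2)^{1/3}$. If $h\le B/T$, estimate $f(z)$ within $h$ and run $\mathit{Scan}(z,\hat f(z)-h,h,\lceil B/(Th)\rceil)$.
> 3. Set $d\leftarrow d/2$.
>
> Spend all remaining requests at the center of $K$.

**Lemma 5.** *On $\mathcal E$, the initialization has regret at most $CB\log^3n$. Outside a further event of probability at most $1/n$, it yields $\operatorname{diam}K\le d$ if it is completed.*

**Proof.** The regret bound follows from Eq. 6.

The interval $[g(\kappa/2),g(1)]$ has length at least $\kappa/2$, so it contains at least $\kappa/(14h)-2\ge\kappa/(28h)$ of the possible windows. The function $g$ crosses these windows on subintervals of $[\kappa/2,1]$ with disjoint interiors. At least $\kappa/(56h)$ of the subintervals have length at most $56h/\kappa$.

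There are at most $2/(7h)$ values of $k$, so each draw selects such a window with probability at least $\kappa/16$. All draws miss with probability at most $1/n$. After a successful draw, Eq. 8 applied to the net point nearest to $x^*$ gives $\operatorname{diam}K\le112\sqrt Dh/\kappa=d$. □

Now consider a stage that starts with $x^*\in K$ and $\operatorname{diam}K\le d$. Put $\sigma=\|y-x^*\|$. Then

$$2\|z-x^*\|\le d\le\sigma\le2d\le c_1B^{-1/2}.\tag{10}$$

In particular, a request at $y$ or in $K_0$ has regret at most $\Delta(\sigma)$. Let $\tau$ be the value of $T$ in the last round of the stage, whether or not that round is completed.

**Lemma 6.** *On $\mathcal E$, the following hold.*

*(i) We have $\tau\le2n$, and the regret of the stage is at most $C(B+\tau\Delta(\sigma))\log^3n$.*

*(ii) If $\tau>B$, then for every $\rho\in(0,\sigma]$,*

$$\big(\Delta(\sigma)-\Delta(\rho)\big)^2\le C(\sigma/\rho)^D/\tau.\tag{11}$$

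*(iii) If $\sigma\le a\le b\le a+16\sqrt Dd$ and $0<\Delta(b)^2\le c_2B\,(g(b)-g(a))^3$, then $\tau\Delta(\sigma)\le B$.*

**Proof.** (i) A completed round uses at least $T$ requests for $i=0$. Since $B\le n$, this gives $\tau\le2n$. Hence $\log(2/h)\le C\log n$ in every probe.

For each $i$, the estimates of the near search use at most $CT\log n$ requests, each of regret at most $\Delta(\sigma)$. If a scan is triggered, its windows lie in $[f(z'),f(y)]$. By Eq. 6 and $h^{-2}\le T$, its regret is at most $CT\Delta(\sigma)\log^2n$.

The far search makes $N\le2B/(Th)$ probes, so $N/h^2\le2T$. Its windows lie in $[f(z)-2h,\,f(z)+14B/T]$. By Eq. 6, its regret, including the estimate of $f(z)$, is at most $C(B+T\Delta(\sigma))\log^2n$. Summing over the $O(\log n)$ values of $i$ and the $O(\log n)$ geometrically increasing values of $T$ proves (i).

(ii) A completed scan in the near search gives $\operatorname{diam}K\le d/2$, by Eq. 7 with $a=\|z'-x^*\|$ and $b=\sigma$. So no such scan was triggered in the round $T=\tau/2$.

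Let $i\ge0$ be minimal with $2^{-i}d/2\le\rho$. Then $2^i\le\sigma/\rho$. If $2^{iD}>T$, Eq. 11 is trivial. Otherwise some cell center is within $\rho$ of $x^*$. It triggered no scan, so $\Delta(\sigma)-\Delta(\rho)\le(7J+4)\sqrt{2^{iD}/T}$, which gives Eq. 11.

(iii) Take $T\in\{B,2B,\dots\}$ with $\Delta(b)\le B/T<2\Delta(b)$. In that round, the far search has $h^3\le4\Delta(b)^2/B$. By the choice of $c_2$,

$$7(J+2)h\le g(b)-g(a)\le B/T.$$

If that round is completed, its far scan has therefore been run. The windows of the scan cover $[f(z),f(z)+B/T]\supset[g(a),g(b)]$, and at least $J$ of them lie in $[g(a),g(b)]$. By Eqs. 8 and 10, $\operatorname{diam}K\le32Dd/J=d/2$. Hence $\tau\le T\le B/\Delta(b)$. The claim follows because $\Delta(\sigma)\le\Delta(b)$. □

**Theorem 2 (Upper bound on the trade-off).** *Let $B\in[1,n]$, and let $A_B$ be Algorithm 2. For every $V\in[1,n]$ and every $g\in\mathcal G_n(V)$,*

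$$\mathrm{Reg}_n(A_B,g)\le C\big(B+\Psi_n(B,V)\big)\log^5n.$$

**Proof.** The failure events and the requests after the last stage contribute $O(1)$. There are $O(\log n)$ stages. By Lemmas 5 and 6(i), it suffices to prove that each stage satisfies

$$\tau\Delta(\sigma)\le C\big(B+\Psi_n(B,V)\big)\log n.\tag{12}$$

We may assume that $\tau\Delta(\sigma)>B$. Then $\tau>B$, so Eq. 11 holds. Moreover, no pair $(a,b)$ satisfies the hypothesis of Lemma 6(iii).

First take $\rho=\Delta(\sigma)/2$ in Eq. 11. Since $\Delta(\rho)\le\rho$, we get $\Delta(\sigma)^{D+2}\le C\sigma^D/\tau$. With Eq. 10 and $\tau\le2n$, this gives

$$\tau\Delta(\sigma)\le CL.\tag{13}$$

Next put $s=\min\{\sigma,c_1h_0\}$ and $q=(\sigma/s)^D$. By Eqs. 1 and 10, we have $1\le q\le\max\{1,Q\}$. We claim that

$$\tau\Delta(s)\le CqV\log n.\tag{14}$$

This is clear if $\Delta(s)=0$. Otherwise apply Lemma 3 at scale $s$, which is allowed because $s\le c_1<1/(8\sqrt D)$.

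In case (a), Eq. 14 follows from $\tau\le2n$.

In case (b), Eq. 11 gives $(\rho/s)^D(\Delta(s)-\Delta(\rho))^2\le Cq/\tau$, and Eq. 14 follows again.

In case (c), put $\omega=g(b)-g(a)$. We have $0<\Delta(b)\le C_1V\omega^2$ and $\omega\le\Delta(b)$. Together with the Lipschitz property, these give

$$\frac1{C_1V}\le\omega\le8\sqrt D\,c_1h_0.$$

The first condition of Eq. 9 now excludes $h_0=1/V$, so $h_0=B/V^2$. The second condition gives

$$\Delta(b)^2\le C_1^2V^2\omega^4\le8\sqrt D\,c_1C_1^2B\omega^3\le c_2B(\omega/2)^3.$$

Let $a'=\max\{a,\sigma\}$. If $g(b)-g(a')\ge\omega/2$, then $(a',b)$ satisfies the hypothesis of Lemma 6(iii), which we have excluded. Therefore $g(\sigma)-g(a)>\omega/2$, and hence $\Delta(\sigma)-\Delta(s)>\omega/2$. Eq. 11 with $\rho=s$ yields $\omega^2\le Cq/\tau$. Thus $\tau\Delta(s)\le\tau\Delta(b)\le CqV$, which completes the proof of Eq. 14.

If $Q<1$, then $s=\sigma$ and $V\le B$, so Eq. 14 implies Eq. 12. If $Q\ge1$, Eq. 11 with $\rho=s$ gives $\tau(\Delta(\sigma)-\Delta(s))\le C\sqrt{nQ}$. Adding Eq. 14, we obtain

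$$\tau\Delta(\sigma)\le C\big(\sqrt{nQ}+QV\big)\log n.$$

This and Eq. 13 prove Eq. 12. □

**Theorem 3 (Minimax price of adaptivity).** *Let*

$$B_n^*(V)=\min\Big\{V^{4/3},\ \max\big\{(nV^{2D})^{\frac{2}{3D+4}},\,V^{\frac{4D+2}{3D+2}}\big\},\ n^{\frac{2D+2}{3D+4}}\Big\}.$$

*There is a constant $C_2$ such that, for $C_2\log^2n\le V\le n$,*

$$\frac{c\,B_n^*(V)}{\log^3n}\le\inf_A\sup_{g\in\mathcal G_n(V)}\mathrm{Reg}_n(A,g)\le C\,B_n^*(V)\log^5n.$$

**Proof.** We first check that, for $B,V\in[1,n]$,

$$\Psi_n(B,V)\ge B\iff B\le B_n^*(V).\tag{15}$$

The conditions $Q\ge1$ and $L\ge B$ correspond to the first and last terms of the minimum. Assume that they hold. If $B\le V$, both sides of Eq. 15 are true. If $B>V$, then $Q=V^{2D}B^{-3D/2}$, and the conditions $\sqrt{nQ}\ge B$ and $QV\ge B$ correspond to the two terms of the maximum. This proves Eq. 15.

For the upper bound, apply Theorem 2 with $B=\min\{2B_n^*(V),n\}$. This exceeds $B_n^*(V)$, so $\Psi_n(B,V)<B$.

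For the lower bound, let $C_2\ge1$ be at least the constant $C$ of Theorem 1. Put $V'=V/(C_2\log^2n)$ and $B=B_n^*(V')$. An algorithm either has regret greater than $B$ on $g_0\in\mathcal G_n(V)$, or, by Theorem 1 and Eq. 15, has regret at least $cB$ on some $g\in\mathcal G_n(V)$. Every exponent of $V$ in $B_n^*$ is at most $4/3$, so $B\ge(V'/V)^{4/3}B_n^*(V)$. □

## 6 Discussion

Table 1 lists the four regimes of Theorem 3. The first ends at regret $\sqrt n$, for $V=n^{3/8}$. The last begins strictly before $V=\sqrt n$. A promise that the informed regret is at most $\sqrt n$ therefore does not improve the exponent of an adaptive algorithm.

**Table 1.** Exponent of the minimax regret on $\mathcal G_n(n^v)$, for fixed $D$ and $\kappa$. Here $v_1=\frac{3D+2}{7D+4}$ and $v_2=\frac{(D+1)(3D+2)}{(2D+1)(3D+4)}<\frac12$. For $D=1$, these are $5/11$ and $10/21$.

| Informed exponent | Adaptive exponent | Case $D=1$ |
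|---|---|---|
| $0<v\le3/8$ | $4v/3$ | $4v/3$ |
| $3/8\le v\le v_1$ | $(4Dv+2)/(3D+4)$ | $(4v+2)/7$ |
| $v_1\le v\le v_2$ | $(4D+2)v/(3D+2)$ | $6v/5$ |
| $v_2\le v\le1$ | $(2D+2)/(3D+4)$ | $4/7$ |

The upper bound of Theorem 3 chooses $B$ from $V$, and such a choice cannot be avoided. Take $V=B^{3/4}$ in Theorem 1. An algorithm with regret at most $B$ on $g_0$ then has regret at least $c\sqrt n$ on some $g$ with $V_n(g)\le CB^{3/4}\log^2n$. In particular, no algorithm has regret bounded throughout $\mathcal G$ by a fixed polynomial in $V_n(g)$ and $\log n$. Theorems 1 and 2 show that the algorithms $A_B$ realize the best possible compromises between the classes $\mathcal G_n(V)$, up to logarithmic factors in the regret and in $V$.

The hard transformations depend on $n$, as is usual for minimax bounds, and we have not optimized the logarithms or the dependence of the constants on $D$. Two cases of the framework of [12] are left for further work: (i) requests confined to $X$, with an optimum that may lie on the boundary; (ii) transformations with $g(0)=0$, for which the variance vanishes at the optimum and Eq. 2 no longer applies.
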